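\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}

\title{On the exact convergence rate of the extended randomized multiple row
method for linear least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended randomized multiple row method is a pseudoinverse-free block
iteration with adaptive step sizes for inconsistent linear systems. Its known
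error bounds have the rate of a fixed short step, and a constant that grows with
the condition numbers of the blocks. Without changing the method, we prove a
mean-square bound that has the best possible one-step rates and a constant
bounded independently of these condition numbers. We also show, for every matrix
and all partitions, that the worst-case asymptotic rate is exactly the slower of
the rates of the two underlying iterations for consistent systems. The gain can
be exponential. On a class of matrices with one dominant singular value, the
number of iterations is polylogarithmic in the condition number $\kappa$, whereas
the earlier bounds, and all fixed step sizes, require order $\kappa^2$.
\end{abstract}

\section{Introduction}
Tomography and curve fitting lead to large linear systems
\begin{equation}\label{eq:sys}
 Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
which are usually inconsistent because the data are noisy. We allow $A\ne0$ to
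have any shape and rank. The goal is the least-squares solution of least norm,
$x^*=A^\dagger b$, whose residual is $b_N=b-Ax^*$. We write $\Ra(A)$ for the
range, $\|\cdot\|$ for the Euclidean and spectral norms, and $\smin$ for the
smallest nonzero singular value.

The randomized extended Kaczmarz (REK) method of Zouzias and Freris \cite{ZF}
uses columns of $A$ to drive an auxiliary vector $y$ to $b_N$, and rows of $A$ to
solve $Ax=b-y$. Du \cite{Du} found a tight bound for it. Du, Si, and Sun
\cite{DSS} gave an averaged block version with a fixed step size (REABK). Wu,
Liu, Wang, and Zuo \cite{WLWZ} chose the step sizes adaptively, in the manner
studied for consistent systems by Necoara \cite{Nec}. Their extended randomized
multiple row (ERMR) method starts from $x^{(0)}\in\Ra(A^T)$ and
$y^{(0)}\in b+\Ra(A)$ and computes
\begin{equation}\label{eq:ermr}
\left\{
\begin{aligned}
 y^{(k+1)}&=y^{(k)}-\frac{\|T_k^TA^Ty^{(k)}\|^2}{\|AT_kT_k^TA^Ty^{(k)}\|^2}\,
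            AT_kT_k^TA^Ty^{(k)},\\
 x^{(k+1)}&=x^{(k)}+\frac{\|S_k^Tq^{(k)}\|^2}{\|A^TS_kS_k^Tq^{(k)}\|^2}\,
            A^TS_kS_k^Tq^{(k)},\qquad q^{(k)}=b-y^{(k+1)}-Ax^{(k)}.
\end{aligned}\right.
\end{equation}
A step with zero denominator is skipped. Given partitions $\{\I_i\}_{i=1}^s$ of
the rows and $\{\J_j\}_{j=1}^t$ of the columns, $S_k$ is the column submatrix of
the identity indexed by $\I_i$ with probability
$p_i=\|A_{\I_i,:}\|_F^2/\|A\|_F^2$. The matrix $T_k$ selects a column block in
the same way, and all draws are independent.

Put $e^{(k)}=x^{(k)}-x^*$ and $z^{(k)}=y^{(k)}-b_N$. The main theorem of
\cite{WLWZ} states that, if $\rho_1\neq\rho_2$,
\begin{equation}\label{eq:wu}
 \E\|e^{(k)}\|^2\le\max\{\rho_1,\rho_2\}^k
 \Big(\|e^{(0)}\|^2+\frac{s\,\|z^{(0)}\|^2}
 {|\rho_1-\rho_2|\,\beta^I_{\min}\|A\|_F^2}\Big),\qquad
 \rho_1=1-\frac{\smin^2(A)}{\beta^I_{\max}\|A\|_F^2}.
\end{equation}
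Here $\beta^I_{\max}=\max_i\|A_{\I_i,:}\|^2/\|A_{\I_i,:}\|_F^2$,
$\beta^I_{\min}=\min_i\smin^2(A_{\I_i,:})/\|A_{\I_i,:}\|_F^2$, and $\rho_2$ is
the column analogue of $\rho_1$.

The best later bound known to us is due to Zeng, Han, Su, and Xie
\cite[Corollary~3.5]{ZHSX}. They let $S_k$ and $T_k$ be independent copies of
general random matrices $S$ and $T$, with $S$ taking finitely many values. Set
\[
 M=A^TSS^TA,\qquad \widetilde M=ATT^TA^T,\qquad \kappa(M)=\|M\|/\smin(M).
\]
Their result is
\begin{equation}\label{eq:zeng}
 \E\|e^{(k)}\|^2\le\max\{\hat\rho_1,\hat\rho_2\}^k
 \Big(\|e^{(0)}\|^2+\hat c\,
 \min\Big\{k,\frac{\hat\rho_2}{|\hat\rho_1-\hat\rho_2|}\Big\}\|z^{(0)}\|^2\Big),
\end{equation}
where
\[
 \hat\rho_1=1-\smin\Big(\E\frac{M}{\|M\|}\Big),\quad
 \hat\rho_2=1-\smin\Big(\E\frac{\widetilde M}{\|\widetilde M\|}\Big),\quad
 \hat c=\Big\|\E\frac{SS^T}{\|M\|}\Big\|\,\max_S\kappa(M).
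\]
For partitions, $\hat\rho_1\le\rho_1$ and $\hat\rho_2\le\rho_2$. Other work seeks
speed by changing the iteration, for example through momentum
\cite{LW,DNRY,ZHSX} or variance reduction \cite{XQH}; see also the extended
methods in \cite{DXYY,XLN}. Our subject is \eqref{eq:ermr} itself.

The rates in \eqref{eq:wu} and \eqref{eq:zeng} are already delivered, on
consistent systems, by the fixed step $1/\|M\|$. They therefore show no benefit
from adaptivity. Moreover, both constants blow up when a single block is nearly
singular, even if $A$ is perfectly conditioned. In this work we remove both
defects.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces $\hat\rho_1,\hat\rho_2$ by the optimal
one-step rates and $\hat c$ by a constant that is at most
$\min\{\hat c,\smin^{-2}(A)\}$. It contains \eqref{eq:wu} and \eqref{eq:zeng},
and it does not require $S$ to be finitely valued.
\item Theorem~\ref{thm:exact} identifies the exact worst-case asymptotic rate of
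ERMR for every matrix and all partitions.
\item Theorem~\ref{thm:spike} shows that ERMR can pay only a polylogarithmic
price for a dominant singular value. The price in \eqref{eq:wu}, in
\eqref{eq:zeng}, and for REABK is quadratic.
\end{itemize}

Section~\ref{sec:prep} treats consistent systems, and Section~\ref{sec:ermr}
treats the extended method. Section~\ref{sec:ex} gives examples on the size of
the gain and on sharpness. Conclusions are drawn in Section~\ref{sec:con}.

\section{Preparation}\label{sec:prep}
Let $M\neq0$ be positive semidefinite, and let $P_M$ be the orthogonal projector
onto $\Ra(M)$. Define
\[
 u_M(e)=\frac{Me}{\|Me\|},\qquad h_M(e)=u_M(e)^Te,\qquad
 F_M(e)=e-h_M(e)\,u_M(e),
\]
with $u_M(e)=0$ if $Me=0$. The map $F_M$ is homogeneous in $e$, in general
nonlinear, and unchanged when $M$ is rescaled. It satisfies
\begin{equation}\label{eq:pyth}
 \|F_M(e)\|^2=\|e\|^2-h_M(e)^2,\qquad 0\le h_M(e)\le\|P_Me\|.
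\end{equation}

Now let $M$ be random with range in a subspace $\X$, and assume that no nonzero
vector of $\X$ is annihilated by $M$ almost surely. On a consistent system, the
error of the randomized multiple row (RMR) method of \cite{WLWZ} obeys
$e_{k+1}=F_{M_k}(e_k)$, where the $M_k$ are independent copies of $M$. Put
\begin{equation}\label{eq:rates}
 \gamma=\inf_{e\in\X,\,\|e\|=1}\E\,h_M(e)^2,\qquad
 r(N)=\sup_{e_0\in\X,\,\|e_0\|=1}\E\|e_N\|^2,\qquad
 r^\infty=\inf_{N\ge1}r(N)^{1/N}.
\end{equation}
Then $r(1)=1-\gamma$. Homogeneity and independence give
$r(N+N')\le r(N)r(N')$, so $r(N)^{1/N}\to r^\infty$ by Fekete's lemma. Thus
$1-\gamma$ is the optimal one-step rate of RMR and $r^\infty$ is its worst-case
asymptotic rate.

The next three theorems estimate these quantities. All results of this section
are proved in the Appendix. We write $\lambda_\X(\cdot)$ for the smallest
eigenvalue of a symmetric matrix restricted to $\X$.

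\begin{theorem}\label{thm:fixed}
For every random scalar $a$ such that $aM$ is bounded,
\begin{equation}\label{eq:sdp}
 \gamma\ge\lambda_\X\big(\E[2aM-a^2M^2]\big).
\end{equation}
In particular,
\begin{equation}\label{eq:kant}
 \gamma\ge\lambda_\X\Big(\E\frac{M}{\|M\|}\Big)>0
 \quad\text{and}\quad
 \gamma\ge\lambda_\X\Big(\E\frac{4\kappa(M)}{(1+\kappa(M))^2}P_M\Big).
\end{equation}
For a row partition, let $G$ be block diagonal with blocks
$A_{\I_i,:}A_{\I_i,:}^T/p_i$ (zero if $p_i=0$). Then also
$\gamma\ge\smin^2(A)/\nu$, where
$\nu=\|AA^\dagger GAA^\dagger\|\le\|G\|=\beta^I_{\max}\|A\|_F^2$.
\end{theorem}

For a partition, the best bound of the form \eqref{eq:sdp} is the maximum of a
concave function of $s$ step sizes. We claim no novelty for this comparison with
fixed steps. The second bound in \eqref{eq:kant} is the Kantorovich inequality,
and the bound with $\nu$ is of the expected-smoothness type known for stochastic
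Polyak steps \cite{GGL}.

The next two results go beyond any such comparison. Both concern blocks whose
leading singular value is much larger than the others. In the first, the leading
singular vectors are spread out.

\begin{theorem}\label{thm:spread}
Let $0<\epsilon,\vartheta\le1$. Suppose that $M/\|M\|=vv^T+R$, where $v$ is a
random unit vector, $Rv=0$, and $0\preceq R\preceq\epsilon^2I$. Suppose also that
for every $e\in\X$,
\[
 \mathbb P\Big[(v^Te)^2\le\epsilon^{8/3}\,\E(v^Te)^2\ \text{ and }\
 e^TRe\ge\vartheta\,\E\,e^TRe\Big]\ge\vartheta\epsilon^{4/3}.
\]
Then $\gamma\ge\frac14\vartheta^3\,
\lambda_\X\big(\E[vv^T+\epsilon^{-2/3}R]\big)$.
\end{theorem}

Compared with the first bound in \eqref{eq:kant}, the weak part of every block is
amplified by $\epsilon^{-2/3}$. In the second result the blocks share their
leading singular vector.

\begin{theorem}\label{thm:common}
Let $\X=\operatorname{span}\{v\}\oplus\X'$, where $v$ is a fixed unit vector
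orthogonal to $\X'\ne\{0\}$, and let $0<\epsilon\le1/2$. Suppose that $M$ is a
positive multiple of $vv^T+\epsilon^2R_i$ with probability $p_i\ge p>0$ for
$i=1,\dots,s$, where $0\preceq R_i\preceq I$ and $\Ra(R_i)\subseteq\X'$. Suppose
also that for some $\delta>0$,
\begin{equation}\label{eq:het}
 \max_ie^TR_ie-\min_ie^TR_ie\ge\delta\|e\|^2\qquad(e\in\X').
\end{equation}
Then there is a constant $C$, depending only on $p$ and $\delta$, such that
\[
 r(N)\le\frac{C\ln^2(1/\epsilon)}{N}\qquad(N\ge1).
\]
\end{theorem}

With a single block, the iteration can be trapped in the two-step zigzag familiar
from steepest descent \cite{Aka}. Raydan and Svaiter \cite{RS} observed
numerically that random relaxation breaks this pattern. Under \eqref{eq:het}, the
random choice of blocks breaks it: over pairs of steps,
$\ln(|v^Te|/\|e\|)$ moves almost like a symmetric random walk. It soon leaves the
interval, of length $O(\ln(1/\epsilon))$, in which progress is slow.

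Finally, we need a stability property.

\begin{lemma}\label{lem:lip}
The map $F_M$ is Lipschitz continuous with constant $1+2\kappa(M)$.
\end{lemma}

\section{The extended randomized multiple row method}\label{sec:ermr}

\subsection{The error recursion}
Consider \eqref{eq:ermr} with general $S$ and $T$. We assume that $M$ and
$\widetilde M$ satisfy the standing assumptions of Section~\ref{sec:prep} on
$\Ra(A^T)$ and $\Ra(A)$, respectively. This is automatic for ERMR. The quantities
\eqref{eq:rates} carry the subscript $1$ for $M$ and $2$ for $\widetilde M$. By
\eqref{eq:kant},
\[
 r_1:=1-\gamma_1\le\hat\rho_1,\qquad r_2:=1-\gamma_2\le\hat\rho_2 .
\]

By induction, $z^{(k)}\in\Ra(A)$ and $e^{(k)}\in\Ra(A^T)$. Hence
$b-y^{(k)}=Aw^{(k)}$, where $w^{(k)}=x^*-A^\dagger z^{(k)}$. Since $A^Tb_N=0$,
the iteration \eqref{eq:ermr} becomes
\begin{equation}\label{eq:rec}
 z^{(k+1)}=F_{\widetilde M_k}(z^{(k)}),\qquad
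 x^{(k+1)}-w^{(k+1)}=F_{M_k}\big(x^{(k)}-w^{(k+1)}\big).
\end{equation}
The row iteration thus pursues a moving target, a viewpoint familiar from the
extended Gauss--Seidel method \cite{MNR,Du}. Note that $M_k$ is independent of
the pair $(x^{(k)},w^{(k+1)})$. We write
\[
 \rms{X}=(\E\|X\|^2)^{1/2},\qquad D=\|z^{(0)}\|/\smin(A).
\]

\subsection{Convergence analysis}
The coupling between the two halves of \eqref{eq:rec} is measured by
\[
 \chi=\big\|(A^\dagger)^T\,\E[P_M]\,A^\dagger\big\|,\qquad
 \hat\chi=\big\|(A^\dagger)^TQA^\dagger\big\|,\qquad
 Q=\E\Big[\frac{M}{\|M\|}+\Big(1-\frac1{\kappa(M)}\Big)P_M\Big].
\]

\begin{theorem}\label{thm:main}
For any system \eqref{eq:sys}, any $x^{(0)}\in\Ra(A^T)$ and
$y^{(0)}\in b+\Ra(A)$, and all $k\ge0$, the iteration \eqref{eq:ermr} satisfies
\begin{equation}\label{eq:main}
 \rms{e^{(k)}}\le
 \Big(r_1^k\|e^{(0)}\|^2+\chi\|z^{(0)}\|^2\sum_{j=1}^kr_1^{k-j}r_2^j\Big)^{1/2}
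 +3\sqrt{\gamma_1\chi}\,\|z^{(0)}\|\sum_{j=1}^k\big(r_1^{k-j}r_2^j\big)^{1/2}
\end{equation}
and
\begin{equation}\label{eq:main2}
 \E\|e^{(k)}\|^2\le\hat\rho_1^{\,k}\|e^{(0)}\|^2
 +\hat\chi\|z^{(0)}\|^2\sum_{j=1}^k\hat\rho_1^{\,k-j}r_2^j .
\end{equation}
Moreover, $\chi\le\smin^{-2}(A)$ and $\hat\chi\le2\chi$. Both constants are at
most $\hat c$ when $S$ is finitely valued, and at most
$1/(\beta^I_{\min}\|A\|_F^2)$ for ERMR.
\end{theorem}

\begin{proof}
Fix $k$ and abbreviate
\[
 e=e^{(k)},\quad e^+=e^{(k+1)},\quad d=-A^\dagger z^{(k+1)},\quad g=e-d,\quad
 M=M_k,\quad u=u_M(g),\quad h=h_M(g).
\]
By \eqref{eq:rec}, $e^+=F_M(g)+d=e-hu$. As $u^Te=h+u^Td$, it follows that
\begin{equation}\label{eq:id}
 \|e^+\|^2=\|e\|^2-h^2-2h\,u^Td .
\end{equation}
We also have $\E\|z^{(j)}\|^2\le r_2^j\|z^{(0)}\|^2$ for all $j$.

\textbf{Bound \eqref{eq:main}.}
Put $f=\rms{e}$, $f_+=\rms{e^+}$, $H=(\E h^2)^{1/2}$,
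$\zeta_j=(\chi r_2^j)^{1/2}\|z^{(0)}\|$, and $\zeta=\zeta_{k+1}$. Since $d$ is
independent of $M$, we have $\E\|P_Md\|^2\le\zeta^2$. Together with
$u\in\Ra(M)$ and \eqref{eq:pyth}, this gives
\[
 \E(u^Td)^2\le\zeta^2,\qquad
 \gamma_1\rms{d}^2\le\E\,h_M(d)^2\le\zeta^2,\qquad
 H\ge\sqrt{\gamma_1}\,\rms{g}\ge\sqrt{\gamma_1}f-\zeta .
\]
The last inequality implies
\[
 (H-\zeta)^2\ge\max\{\sqrt{\gamma_1}f-2\zeta,0\}^2
 \ge\gamma_1f^2-4\sqrt{\gamma_1}f\zeta .
\]
Take expectations in \eqref{eq:id} and apply the Cauchy--Schwarz inequality to
obtain
\begin{equation}\label{eq:quad}
 f_+^2\le f^2+\zeta^2-(H-\zeta)^2\le r_1f^2+\zeta^2+4\sqrt{\gamma_1}f\zeta .
\end{equation}
We claim that
\begin{equation}\label{eq:step}
 f_+\le(r_1f^2+\zeta^2)^{1/2}+3\sqrt{\gamma_1}\,\zeta .
\end{equation}
If $\sqrt{r_1}\ge2/3$, then $4f\le6(r_1f^2+\zeta^2)^{1/2}$, and \eqref{eq:step}
follows from \eqref{eq:quad}. If $\sqrt{r_1}<2/3$, we use $e^+=F_M(g)+d$ instead:
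\[
 f_+\le\sqrt{r_1}\,\rms{g}+\rms{d}
 \le\sqrt{r_1}f+\frac{1+\sqrt{r_1}}{\sqrt{\gamma_1}}\,\zeta
 =\sqrt{r_1}f+\frac{\sqrt{\gamma_1}\,\zeta}{1-\sqrt{r_1}} .
\]
This again gives \eqref{eq:step}. For $X,Y\ge0$ we have
$(r_1(X+Y)^2+\zeta^2)^{1/2}\le(r_1X^2+\zeta^2)^{1/2}+\sqrt{r_1}\,Y$. Induction
on $k$ therefore yields
\[
 \rms{e^{(k)}}\le\Big(r_1^k\|e^{(0)}\|^2+\sum_{j=1}^kr_1^{k-j}\zeta_j^2\Big)^{1/2}
 +3\sqrt{\gamma_1}\sum_{j=1}^kr_1^{(k-j)/2}\zeta_j ,
\]
which is \eqref{eq:main}.

\textbf{Bound \eqref{eq:main2}.}
Let $L=\|M\|$ and $\Delta=e^TMe-d^TMd=g^TMg+2d^TMg$. Suppose that $Mg\ne0$, and
put $\alpha=g^TMg/\|Mg\|^2$. Then $1\le\alpha L\le\kappa(M)$ and
\[
 -\alpha\Delta=-h^2-2h\,u^Td\le(u^Td)^2\le\|P_Md\|^2 .
\]
Consequently, by \eqref{eq:id},
\[
 \|e^+\|^2-\|e\|^2
 =-\frac{\Delta}{L}+\Big(1-\frac1{\alpha L}\Big)(-\alpha\Delta)
 \le-\frac{\Delta}{L}+\Big(1-\frac1{\kappa(M)}\Big)\|P_Md\|^2 .
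\]
The resulting inequality also holds if $Mg=0$, because then $e^+=e$ and
$\Delta=0$. Taking expectations gives
$\E\|e^+\|^2\le\hat\rho_1\E\|e\|^2+\hat\chi\,\E\|z^{(k+1)}\|^2$, and
\eqref{eq:main2} follows by induction.

\textbf{The constants.}
From $M/\|M\|\preceq P_M\preceq I$ we get $\chi\le\smin^{-2}(A)$ and
$\hat\chi\le2\chi$. Let $S$ be finitely valued. Since $P_M\preceq M/\smin(M)$,
both $\E P_M$ and $Q$ are bounded above by
\[
 \E[M/\smin(M)]=A^T\,\E[SS^T/\smin(M)]\,A .
\]
Hence $\chi$ and $\hat\chi$ are at most $\|\E[SS^T/\smin(M)]\|\le\hat c$. For
ERMR this norm equals
$\max_ip_i/\smin^2(A_{\I_i,:})=1/(\beta^I_{\min}\|A\|_F^2)$.
\end{proof}

\begin{remark}\label{rem:omega}
Let $r=\max\{r_1,r_2\}$. If $r_1\neq r_2$, summing the geometric series in
\eqref{eq:main} gives a bound of the same form as \eqref{eq:wu}:
\[
 \E\|e^{(k)}\|^2\le\omega r^k,\qquad
 \sqrt\omega=\Big(\|e^{(0)}\|^2+\frac{\chi\|z^{(0)}\|^2}{|r_1-r_2|}\Big)^{1/2}
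 +\frac{6\sqrt{\gamma_1\chi}\,\|z^{(0)}\|}{|r_1-r_2|}.
\]
In all cases $\rms{e^{(k)}}\le r^{k/2}(\|e^{(0)}\|+4kD)$. For no matrix can $r_1$
be lowered in \eqref{eq:main}, as the case $y^{(0)}=b_N$, $k=1$ shows.
\end{remark}

\begin{remark}
Summing the series in \eqref{eq:main2} gives \eqref{eq:zeng}, and it gives
\eqref{eq:wu} without the factor $s$. So Theorem~\ref{thm:main} is never weaker
than either. It also covers block Gaussian sketches, for which $\kappa(M)$ can be
unbounded and \eqref{eq:zeng} is unavailable. Our proof does not rely on that of
\cite{WLWZ}, whose treatment of ``Term~2'' uses an upper bound on an inner
product where a lower bound is needed.
\end{remark}

One-step rates can be far from the truth, because an error that is slow for one
step need not remain slow. The next theorem transfers every multistep estimate
for RMR to ERMR, and shows that nothing is lost in the rate. Its upper bound
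follows the pattern of stability proofs for cascades in control theory
\cite{Son}.

\begin{theorem}\label{thm:exact}
Let $S$ be finitely valued, as it is for ERMR, and put
$\Lambda=1+2\max_S\kappa(M)$.
\begin{enumerate}
\item[\rm(i)] Let $N\ge1$ and $0<\theta\le1$ satisfy $r_1(N)\le\theta^2$ and
$r_2(N)\le\theta^2$. Then, for $l=\lfloor k/N\rfloor\ge1$,
\begin{equation}\label{eq:multi}
 \rms{e^{(k)}}\le\theta^l\|e^{(0)}\|+(l+2)N\Lambda^N\theta^{l-1}D .
\end{equation}
\item[\rm(ii)] Let $\mathcal E_k$ be the supremum of $\E\|e^{(k)}\|^2$ over all
admissible initial vectors with $\|e^{(0)}\|+D\le1$. Then
\[
 \limsup_{k\to\infty}\mathcal E_k^{1/k}=\max\{r_1^\infty,r_2^\infty\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $g^{(j)}=x^{(j)}-w^{(j)}$ and $\Delta^{(j)}=w^{(j+1)}-w^{(j)}$, so that
$g^{(j+1)}=F_{M_j}(g^{(j)}-\Delta^{(j)})$. By \eqref{eq:pyth}, the norms
$\|z^{(j)}\|$ do not increase and $\|z^{(j+1)}-z^{(j)}\|\le\|z^{(j)}\|$. Let
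$D_l=\|z^{(lN)}\|/\smin(A)$. Then
\[
 \rms{D_l}\le\theta^lD,\qquad
 \|\Delta^{(j)}\|\le D_l\quad\text{and}\quad\|w^{(j)}-x^*\|\le D_l
 \quad\text{for }j\ge lN .
\]
Apply $F_{M_{lN}},\dots,F_{M_{lN+N-1}}$ to $g^{(lN)}$ without the perturbations
$\Delta^{(j)}$. The resulting vector has root-mean-square norm at most
$\theta\rms{g^{(lN)}}$. By Lemma~\ref{lem:lip}, it differs from $g^{(lN+N)}$ by
at most $N\Lambda^ND_l$. Hence
$\rms{g^{(lN+N)}}\le\theta\rms{g^{(lN)}}+N\Lambda^N\theta^lD$, and so
\[
 \rms{g^{(lN)}}\le\theta^l(\|e^{(0)}\|+D)+lN\Lambda^N\theta^{l-1}D .
\]
For $lN\le k<lN+N$, the inequality $\|F_M(e)\|\le\|e\|$ gives
$\|e^{(k)}\|\le\|g^{(lN)}\|+ND_l$. This proves \eqref{eq:multi}.

(ii) By (i), the upper limit is at most $\max\{r_1(N),r_2(N)\}^{1/N}$ for every
$N$. Letting $N\to\infty$ bounds it by $\max\{r_1^\infty,r_2^\infty\}$.

Conversely, the choice $y^{(0)}=b_N$ gives
$\mathcal E_k\ge r_1(k)\ge(r_1^\infty)^k$. To obtain $r_2^\infty$, note that
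\eqref{eq:rec} implies
$\rms{x^{(k+1)}-x^{(k)}}\ge\sqrt{\gamma_1}\,\rms{x^{(k)}-w^{(k+1)}}$. Therefore
\[
 \frac{\rms{z^{(k+1)}}}{\|A\|}\le\rms{w^{(k+1)}-x^*}
 \le\rms{e^{(k)}}+\frac{\rms{e^{(k)}}+\rms{e^{(k+1)}}}{\sqrt{\gamma_1}} .
\]
Take $e^{(0)}=0$ and the supremum over $\|z^{(0)}\|=\smin(A)$. We obtain
$\max\{\mathcal E_k,\mathcal E_{k+1}\}\ge c\,r_2(k+1)\ge c\,(r_2^\infty)^{k+1}$,
with $c>0$ independent of $k$.
\end{proof}

\subsection{Computational complexity}
The cost of one iteration is the same as in \cite{WLWZ}, so we count the
iterations needed for
\begin{equation}\label{eq:goal}
 \E\|e^{(k)}\|^2\le\mathrm{tol}\cdot(\|e^{(0)}\|+D)^2,
 \qquad0<\mathrm{tol}\le1/2 .
\end{equation}
With $\gamma=\min\{\gamma_1,\gamma_2\}$, Remark~\ref{rem:omega} shows that
$O(\gamma^{-1}\ln(1/(\gamma\,\mathrm{tol})))$ iterations always suffice, with an
absolute constant. Theorems~\ref{thm:common} and~\ref{thm:exact} can give much
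more.

\begin{theorem}\label{thm:spike}
Fix the partitions, unit vectors $\bar u\in\R^m$ and $\bar v\in\R^n$, and a
matrix $B\ne0$ with the following properties.
\begin{enumerate}
\item[\rm(a)] For all $i$ and $j$, the subvectors $\bar u_{\I_i}$ and
$\bar v_{\J_j}$ are nonzero, $B_{\I_i,:}^T\bar u_{\I_i}=0$, and
$B_{:,\J_j}\bar v_{\J_j}=0$.
\item[\rm(b)] For no nonzero $e\in\Ra(B^T)$ are the $s$ numbers
$\|B_{\I_i,:}e\|/\|\bar u_{\I_i}\|$ all equal. For no nonzero $z\in\Ra(B)$ are
the $t$ numbers $\|B_{:,\J_j}^Tz\|/\|\bar v_{\J_j}\|$ all equal.
\end{enumerate}
Let $A=\sigma\bar u\bar v^T+B$. There is a constant $C$, independent of $\sigma$,
$b$, $\mathrm{tol}$, and the initial vectors, such that for $\sigma\ge C$ the
ERMR method has $\max\{r_1^\infty,r_2^\infty\}\le1-1/(C\ln^2\sigma)$ and
satisfies \eqref{eq:goal} whenever
\[
 k\ge C\ln^2\sigma\,\big(\ln^3\sigma+\ln(1/\mathrm{tol})\big).
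\]
In contrast, $\rho_1\ge\hat\rho_1\ge1-C\sigma^{-2}$. If the adaptive step sizes
are replaced by any fixed ones, which may differ between blocks, the worst-case
mean-square rate is also at least $1-C\sigma^{-2}$.
\end{theorem}

\begin{proof}
By (a), $B\bar v=0$ and $B^T\bar u=0$, so
$\Ra(A^T)=\operatorname{span}\{\bar v\}\oplus\Ra(B^T)$. Put
$K=\max_i\|B_{\I_i,:}\|/\|\bar u_{\I_i}\|$ and $\epsilon=K/\sigma$. Again by (a),
\[
 A_{\I_i,:}^TA_{\I_i,:}
 =\sigma^2\|\bar u_{\I_i}\|^2\big(\bar v\bar v^T+\epsilon^2R_i\big),\qquad
 R_i=\frac{B_{\I_i,:}^TB_{\I_i,:}}{K^2\|\bar u_{\I_i}\|^2}\preceq I .
\]
For $\sigma\ge\|B\|_F$ we have $p_i\ge\|\bar u_{\I_i}\|^2/2$. By (b) and
compactness, \eqref{eq:het} holds with a $\delta$ that does not depend on
$\sigma$. The same argument applies to the columns.

Theorem~\ref{thm:common} now provides $N=O(\ln^2\sigma)$ with
$r_1(N),r_2(N)\le1/4$, which gives the asymptotic rate. Since
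$\Lambda=O(\sigma^2)$, we have $\ln(N\Lambda^N)=O(\ln^3\sigma)$. The iteration
count follows from \eqref{eq:multi} with $\theta=1/2$.

Testing $\E[M/\|M\|]$ on $\Ra(B^T)$ gives $\hat\rho_1\ge1-\epsilon^2$. For fixed
steps, take $y^{(0)}=b_N$, so that block $i$ multiplies the error by
$I-a_i(\bar v\bar v^T+\epsilon^2R_i)$ for some real $a_i$. The component along
$\bar v$ decays in mean square only if $\sum_ip_i(1-a_i)^2<1$, and then
$\sum_ip_i|a_i|\le2$. On $\Ra(B^T)$, the mean error is multiplied at each step by
$I-\epsilon^2\sum_ip_ia_iR_i$, whose singular values are at least
$1-2\epsilon^2$. By Jensen's inequality, the mean-square rate is at least
$(1-2\epsilon^2)^2$.
\end{proof}

\begin{remark}
If $\bar u$ and $\bar v$ are constant vectors, condition (a) says that $A$ is a
large constant plus a matrix that is centered within each block. Together, (a)
and (b) force $A$ to be rank deficient. There is also a version that allows full
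column rank. Let $\bar v$ be the first coordinate vector with $B\bar v=0$, let
the first column form its own block, and draw the column blocks with positive
probabilities independent of $\sigma$. Then the column iteration does not depend
on $\sigma$, and the same proof needs only the row parts of (a) and (b).
\end{remark}

\section{Examples}\label{sec:ex}
The examples in this section are analytical; no numerical experiments are used.
The first three concern ERMR with the partitions and probabilities of
Section~1.

\subsection{The size of the gain}
\begin{example}
Let $A$ have the two row blocks $\diag(1,\epsilon)$ and $\diag(\epsilon,1)$,
where $0<\epsilon<1$. Its condition number is one and $\chi\le1$. Yet
$\hat c=1/(\beta^I_{\min}\|A\|_F^2)=\epsilon^{-2}/2$.
\end{example}

\begin{example}
Let $0<\epsilon\le1/2$, $s\ge\pi\epsilon^{-4/3}$, and $\phi_i=\pi i/s$. Let
$W\in\R^{2s\times3}$ have the row blocks
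\[
 W_i=\begin{pmatrix}\cos\phi_i&\sin\phi_i&0\\0&0&\epsilon\end{pmatrix}.
\]
Take $A=WU^T$, where $U$ is the orthonormal polar factor of $W$. Then $A$ is
symmetric, and we partition its columns like its rows. In the basis $U$, both $M$
and $\widetilde M$ equal $W_i^TW_i$ with probability $1/s$. Hence
$\hat\rho_1=\hat\rho_2=1-\epsilon^2$.

Modulo $\pi$, at least
$\lfloor\sqrt2\,\epsilon^{4/3}s/\pi\rfloor\ge\epsilon^{4/3}s/5$ of the $\phi_i$
lie within $\epsilon^{4/3}/\sqrt2$ of any given angle. Thus
Theorem~\ref{thm:spread} applies with $\vartheta=1/5$, and
$r_1=r_2\le1-\epsilon^{4/3}/500$. The condition number of $A$ is
$\kappa=1/(\sqrt2\,\epsilon)$. So Theorem~\ref{thm:main} lowers the iteration
bound from order $\kappa^2$ to order $\kappa^{4/3}$, up to logarithms.
\end{example}

\subsection{Sharpness}
\begin{example}\label{ex:log}
Let $A=\sigma\bar u\bar u^T+\tilde u\tilde u^T$, where
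$\bar u=(1,0,1,0)^T/\sqrt2$ and $\tilde u=(0,1,0,2)^T/\sqrt5$. Use the blocks
$\{1,2\}$ and $\{3,4\}$ for both rows and columns. Theorem~\ref{thm:spike}
applies. We show that the exact rate is $1-\Theta(1/\ln^2\sigma)$.

In the basis $\bar u,\tilde u$, the two values of $M$ are proportional to
$\diag(1,\mu_i)$, where $\mu_1=\mu=2/(5\sigma^2)$ and $\mu_2=4\mu$. Since
$F_M(e)$ is the projection of $e$ onto the line orthogonal to $Me$, block $i$
changes the slope $\varsigma=|e_1/e_2|$ to $\mu_i/\varsigma$. It multiplies
$\|e\|^2$ by
\begin{equation}\label{eq:factor}
 \frac{(1-\mu_i)^2\varsigma^2}{(1+\varsigma^2)(\varsigma^2+\mu_i^2)} .
\end{equation}
Start with $\varsigma=\sqrt\mu$. After $2l$ steps the slope is
$4^{Z_l}\sqrt\mu$, where $Z_l$ is a lazy random walk that moves by $+1$ and by
$-1$ with probability $p_1p_2$ each. Let $J=\lfloor\frac14\log_4(1/\mu)\rfloor$.
As long as $|Z_l|<J$, all slopes lie in $[\mu^{3/4},4\mu^{1/4}]$, and
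\eqref{eq:factor} is $1-O(\sqrt\mu)$.

The function $\cos(\pi Z/2J)$ is an eigenfunction of the walk killed at $\pm J$.
The walk therefore survives $l$ moves with probability at least
$[1-2p_1p_2(1-\cos(\pi/2J))]^l$. Hence $r_1^\infty\ge1-O(1/\ln^2\sigma)$, as
claimed.

If instead $\tilde u=(0,1,0,1)^T/\sqrt2$, then $\mu_1=\mu_2=\sigma^{-2}$. The
slope $1/\sigma$ is now preserved, and \eqref{eq:factor} equals
$1-\Theta(\sigma^{-2})$ at every step. So condition (b) cannot be dropped.
\end{example}

\begin{example}
For $A=I_n$ with blocks of size one, $r_1=r_2=\hat\rho_1=1-1/n$ and
$\chi=\hat\chi=1/n$, and \eqref{eq:main2} holds with equality. This is the tight
case for REK found in \cite{Du}.

The second term in \eqref{eq:main} is needed as well, at least for general $S$
and $T$. Let $A=\diag(1,\mu)$ with $0<\mu<1$, and let $S=T=A^{-1/2}$, so that
$M=\widetilde M=A$. Take $z^{(0)}=(\sqrt\mu,1)^T$ and $x^{(0)}=w^{(0)}$. By
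\eqref{eq:kant} and \eqref{eq:factor},
\[
 r_1=r_2=r=\Big(\frac{1-\mu}{1+\mu}\Big)^2,\qquad
 \|z^{(k)}\|^2=r^k\|z^{(0)}\|^2 .
\]
Every column step has size $\alpha=2/(1+\mu)$, so
$w^{(k+1)}-w^{(k)}=\alpha z^{(k)}$. Induction in \eqref{eq:rec} gives
$x^{(k)}-w^{(k)}=-k\alpha z^{(k)}$. Hence
$e^{(k)}=-(k\alpha I+A^{-1})z^{(k)}$ and
$\|e^{(k)}\|\ge k\alpha r^{k/2}\|z^{(0)}\|$, which is the order in $k$ allowed by
\eqref{eq:main}.
\end{example}

\section{Conclusions}\label{sec:con}
The moving right-hand side in ERMR costs nothing in the convergence rate. The
method inherits the optimal one-step rates of its two halves, with a constant
that stays bounded when blocks become nearly singular. Its worst-case asymptotic
rate is exactly that of the slower half. On the matrices of
Theorem~\ref{thm:spike}, this makes the adaptive step exponentially faster than
every fixed step.

The gain in rate necessarily depends on the matrix, since the earlier rates are
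attained for $A=I_n$. We have no closed formula for $r^\infty$ in general, and we
do not claim that $\chi$ is the smallest possible constant for each matrix. It
remains open what replaces Theorem~\ref{thm:spike} when the blocks share their
leading singular vectors only approximately.

\section{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Expanding $(h_M(e)-a\|Me\|)^2\ge0$ gives $h_M(e)^2\ge e^T(2aM-a^2M^2)e$, and
\eqref{eq:sdp} follows. The choices $a=1/\|M\|$ and $a=2/(\|M\|+\smin(M))$ give
the two bounds in \eqref{eq:kant}, as one checks on each eigenvalue of $M$. For a
partition, take $a=1/(\nu p_i)$ on block $i$. Then
\[
 \E[2aM-a^2M^2]=\frac2\nu A^TA-\frac1{\nu^2}A^TGA\succeq\frac1\nu A^TA .
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Fix $e\in\X$, and put $\xi=v^Te$, $\beta=e^TRe$, and $\bar\beta=\E\beta$. Since
$\|Re\|^2\le\epsilon^2\beta$, we have, whenever $Me\ne0$,
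\[
 h_M(e)^2\ge\frac{(\xi^2+\beta)^2}{\xi^2+\epsilon^2\beta}\ge\xi^2 .
\]
Thus $\E h_M(e)^2\ge\E\xi^2$. Suppose that $\E\xi^2<\epsilon^{-2/3}\bar\beta$.
On the event in the hypothesis,
$\xi^2\le\epsilon^2\bar\beta\le\epsilon^2\beta/\vartheta$, and so
\[
 h_M(e)^2\ge\frac{\vartheta\beta}{2\epsilon^2}
 \ge\frac{\vartheta^2\bar\beta}{2\epsilon^2}.
\]
Multiplying by the probability of the event gives
$\E h_M(e)^2\ge\frac12\vartheta^3\epsilon^{-2/3}\bar\beta$. In all cases,
therefore,
$\E h_M(e)^2\ge\frac12\vartheta^3\max\{\E\xi^2,\epsilon^{-2/3}\bar\beta\}$. This
implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Note that $\delta\le1$. Let $F_i$ be the map of block $i$, and put
$\mathcal L=\ln\epsilon^{-2}>1$. For $e\in\X$ write $\xi=v^Te$,
$\beta_i=e^TR_ie$, and $\nu_i=\|R_ie\|\le\sqrt{\beta_i}$. Whenever the
denominator is nonzero,
\begin{equation}\label{eq:a1}
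 \alpha_i=\frac{\xi^2+\epsilon^2\beta_i}{\xi^2+\epsilon^4\nu_i^2}\ge1,\qquad
 F_i(e)=e-\alpha_i(\xi v+\epsilon^2R_ie),\qquad
 h_i^2=\alpha_i(\xi^2+\epsilon^2\beta_i).
\end{equation}
In particular, $h_i^2\ge\xi^2$ always holds. Define
\[
 X(e)=\ln\frac{|v^Te|}{\|e\|}\in[-\infty,0],\qquad
 \Phi(e)=\|e\|^2\min\{X(e)^2,\mathcal L^2\},\qquad\Phi(0)=0 .
\]
Fix a unit vector $e\in\X$, and let
$\eta=\max_{i,j,l}\big(1-\|F_lF_jF_i(e)\|^2\big)$ be the largest possible
progress in three steps. Then $\eta>0$. We shall prove that, for independent
random blocks $i$ and $j$,
\begin{equation}\label{eq:drift}
 \E\,\Phi(F_jF_i(e))\ge\Phi(e)+c_0-C_0\mathcal L^2\eta,\qquad
 c_0=p^2\delta^2/2,
\end{equation}
where $C_0$ depends only on $\delta$. Put $\tau=8\eta/\delta^2\ge\eta$. If
$\tau>1/4$, then \eqref{eq:drift} holds for any $C_0\ge64/\delta^2$, because
$\Phi(e)+c_0\le2\mathcal L^2$. Assume from now on that $\tau\le1/4$. The
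constants implied by $O(\cdot)$ below are absolute.

\textbf{Step 1: the leading component is neither large nor tiny.}
Let $\tilde e$ be any vector reachable from $e$ in at most two steps, and let
$\tilde\xi=v^T\tilde e$. Then $1-\eta\le\|\tilde e\|^2\le1$, and every step from
$\tilde e$ has $h^2\le\eta$. Hence $\tilde\xi^2\le\eta$, and the component of
$\tilde e$ in $\X'$ has squared norm at least $1-2\eta\ge1/2$. By \eqref{eq:het},
some block has $\tilde e^TR_i\tilde e\ge\delta/2$. For this block \eqref{eq:a1}
gives
\[
 \eta\ge\frac{\epsilon^4\delta^2/4}{\tilde\xi^2+\epsilon^4},
 \qquad\text{that is,}\qquad \tilde\xi^2\ge\epsilon^4(2/\tau-1).
\]
We conclude that
\begin{equation}\label{eq:window}
 \epsilon^2/\sqrt\tau\le|\tilde\xi|\le\sqrt\tau .
\end{equation}
In particular, $\epsilon^2\le\tau$ and $-\mathcal L\le X(\tilde e)\le0$.

\textbf{Step 2: two steps change $X$ almost symmetrically.}
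Fix $i$ and $j$. Put $\xi_i=v^TF_i(e)$, $\xi_{ij}=v^TF_jF_i(e)$, and
$\beta_j'=F_i(e)^TR_jF_i(e)\le1$. By \eqref{eq:a1}, $\xi_i=(1-\alpha_i)\xi$. This
is nonzero by \eqref{eq:window}, so $\beta_i>0$ and
\[
 |\xi|\,|\xi_i|=\epsilon^2\beta_i\,
 \frac{1-\epsilon^2\nu_i^2/\beta_i}{1+\epsilon^4\nu_i^2/\xi^2}.
\]
By \eqref{eq:window}, the fraction lies in $[1-2\tau,1]$. The same reasoning
applies to the second step. Hence
\begin{equation}\label{eq:prod}
 1-2\tau\le\frac{|\xi|\,|\xi_i|}{\epsilon^2\beta_i}\le1,\qquad
 1-2\tau\le\frac{|\xi_i|\,|\xi_{ij}|}{\epsilon^2\beta_j'}\le1 .
\end{equation}

Next we compare $\beta_j'$ with $\beta_j$. From \eqref{eq:prod} and
\eqref{eq:window}, $|\xi_i|\le\sqrt\tau\,\beta_j'$. The first step moves the
component in $\X'$ by $\alpha_i\epsilon^2\nu_i$, where
$\alpha_i=1+|\xi_i|/|\xi|$ and $\nu_i\le1$. Since $R_j\preceq I$ and $R_jv=0$,
another use of \eqref{eq:window} gives
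\[
 \Big|\sqrt{\beta_j'}-\sqrt{\beta_j}\Big|
 \le\epsilon^2+\frac{\epsilon^2|\xi_i|}{|\xi|}
 \le2\sqrt\tau\,|\xi_i|\le2\tau\beta_j'\le2\tau\sqrt{\beta_j'} .
\]
Thus $\ln\beta_j'=\ln\beta_j+O(\tau)$. Divide the two relations in
\eqref{eq:prod} and use $\ln\|F_jF_i(e)\|=O(\tau)$. We obtain
\begin{equation}\label{eq:walk}
 X(F_jF_i(e))=X(e)+Y_{ij}+O(\tau),\qquad Y_{ij}=\ln\beta_j-\ln\beta_i .
\end{equation}

\textbf{Step 3: proof of \eqref{eq:drift}.}
By symmetry, $\E Y_{ij}=0$. The numbers $\beta_i$ lie in $(0,1]$, and by
\eqref{eq:het} and Step~1 two of them differ by at least $\delta/2$. So do their
logarithms, whence $\E Y_{ij}^2\ge2p^2(\delta/2)^2=c_0$. Since
$|X(F_jF_i(e))|\le\mathcal L$, relation \eqref{eq:walk} gives
\[
 \E\,X(F_jF_i(e))^2\ge\E\,(X(e)+Y_{ij})^2-O(\mathcal L\tau)
 \ge X(e)^2+c_0-O(\mathcal L\tau).
\]
By Step~1, the truncation in $\Phi$ is inactive at these vectors. The factor
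$\|F_jF_i(e)\|^2\ge1-\eta$ lowers the left side by at most $\mathcal L^2\eta$.
This proves \eqref{eq:drift}.

\textbf{Step 4: summation.}
Run RMR from a unit vector and put $m_k=\E\|e_k\|^2$. This sequence does not
increase. Every sequence of three blocks has probability at least $p^3$, so
$\eta$ is at most $p^{-3}$ times the expected progress in three steps. By
homogeneity, \eqref{eq:drift} yields
\[
 c_0m_k\le\E\Phi(e_{k+2})-\E\Phi(e_k)+C_0p^{-3}\mathcal L^2(m_k-m_{k+3}).
\]
Sum over $0\le k<N$ and use $0\le\Phi(e_k)\le\mathcal L^2$. We get
$c_0Nm_N\le(2+3C_0p^{-3})\mathcal L^2$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Suppose that $Me\ne0$, and let $u=u_M(e)$. The derivative of $u_M$ in a unit
direction $f$ is $\dot u=(I-uu^T)Mf/\|Me\|$. It lies in $\Ra(M)$ and satisfies
$\|\dot u\|\le\kappa(M)/\|P_Me\|$. The derivative of $F_M$ is
\[
 (I-uu^T)f-(u^TP_Me)\,\dot u-(\dot u^TP_Me)\,u,
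\]
whose norm is at most $1+2\kappa(M)$. On the null space of $M$, the map $F_M$ is
the identity, and it is continuous at such points because
$\|F_M(e)-e\|\le\|P_Me\|$. A segment either lies in the null space or meets it in
at most one point. Integrating along segments proves the lemma.
\end{proof}

\end{document}
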